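# The Latency Price of Matching Offline Client Scheduling in Semi-Asynchronous Split Federated Learning over I.I.D. Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Semi-asynchronous split federated learning schedules clients to keep their squared gradient staleness small under a latency budget. This paper determines how much extra latency an online scheduler needs to come within a factor $1+\varepsilon$ of an offline scheduler that knows all future channels. We consider long-run mean squared staleness, budgets on expected latency, and exogenous channel states that are i.i.d. across rounds with a known law. When the round latency is additive over clients, the worst-case latency factor is $(\frac14+o(1))\ln(1/\varepsilon)$ as $\varepsilon\to0$. The lower bound uses one client and two channel states. It shows that no finite factor always closes the gap, and that the gap at equal latency can exceed 19%. When the latency is only subadditive, the factor is $\Theta(\log(1/\varepsilon))$ for any number of clients. This case covers optimal bandwidth allocation with exogenous computation delays, at fixed cut layers and edge association. The scheduler attaining it solves the offline problem on simulated traces, some of which use the observed past as their future. If rounds are independent but not identically distributed, a finite-horizon example requires a factor $\Omega(1/\varepsilon)$.**

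***Index Terms*—Split federated learning, semi-asynchronous, client scheduling, staleness, prophet inequality, resource augmentation**

## I. Introduction

Federated learning [2] trains a model on data that stay on edge devices, and split federated learning [3] moves part of the computation to edge servers. Over wireless links, waiting for every client in every round is expensive. Semi-asynchronous designs [1], [4] therefore schedule a subset of the clients and let the others become stale. Xie *et al.* [1] give a one-round convergence bound in which the schedule enters through the sum of squared staleness values. Scheduling then faces three difficulties: (i) the latency budget couples the rounds; (ii) shared bandwidth couples the clients; (iii) the value of an upload depends on future channels, since it is largely wasted if a cheap opportunity follows.

The scheduler in [1] uses Lyapunov optimization [5]. Proposition 1 and Remark 2 of [1] compare it with an offline benchmark, and state an $\mathcal O(\sqrt\beta)$ latency excess with an $\mathcal O(1/\beta)$ optimality gap, where $\beta$ is a control parameter. That gap is additive and grows with the horizon. It is also evaluated with the same staleness values for both schedules, although each schedule generates its own. This leaves open the best tradeoff between extra latency and actual staleness that any online scheduler can achieve.

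Related questions have been studied for the age of information. Kadota *et al.* [6] show that stationary randomized scheduling is within a constant factor of optimal. For squared staleness, this type of argument gives a factor of 6 (see Lemma 1). Saurav and Vaze bound competitive ratios against offline policies under stochastic arrivals, for one source [7] and for several [8]. Adversarial channels and costs are treated in [9], [10]. These results do not determine how quickly the ratio can approach one as the budget grows.

Giving an online algorithm extra resources is a classical idea in scheduling [11]. The closest work in spirit concerns the competition complexity of prophet inequalities [12], [13]. There, $\Theta(\log\log(1/\varepsilon))$ copies of a single-choice instance are necessary and sufficient to earn a $1-\varepsilon$ fraction of the offline reward. For XOS auctions, $\mathcal O(\log(1/\varepsilon))$ copies suffice [13]. In our problem the online scheduler receives no additional opportunities, and each decision changes the value of its neighbors in time.

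To our knowledge, the following are the first tight bounds on the extra latency needed to approach the offline staleness. The contributions are as follows:

- We construct a one-client i.i.d. instance in which $K$ times the offline latency still leaves a relative staleness gap of at least $4K^2e^{-4K}$.
- For i.i.d. states and additive latency, we give an online scheduler with gap $e^{-(4-o(1))K}$. The exponent 4 is therefore optimal.
- For i.i.d. states and any subadditive latency, we give a mirror sampling scheduler with gap $e^{-cK}$ for large $K$, where $c>0$ is absolute. It builds on hindsight optimization over simulated traces [14] and on repeated sampling for subadditive costs [15]. The new step is to embed the observed past in those traces, interleaved with fresh states, in both time directions.
- We show that independence across rounds, as assumed in [1, Remark 1], is not enough by itself. Without identical distributions the gap can exceed $1/(2K)$.

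Section II gives the model. Section III proves the lower bounds, and Section IV develops the matching algorithms. Section V concludes.

## II. System Model and Problem Formulation

### A. Latency Model

Let $\mathcal I$ be a finite set of clients. In round $t\in\mathbb Z$ the scheduler observes a state $\omega_t$ and selects $\mathcal M_t\subseteq\mathcal I$. The states are i.i.d. in a standard Borel space, and their law is known. The round latency is $C(\omega_t,\mathcal M_t)\in[0,\infty]$, with $C(\omega,\emptyset)=0$. We call it *additive* if $C(\omega,\mathcal M)=\sum_{i\in\mathcal M}q_i(\omega)$, and *subadditive* if

$$C(\omega,\mathcal M\cup\mathcal M')\le C(\omega,\mathcal M)+C(\omega,\mathcal M').$$

For example, suppose client $i$ needs time $q_i(\omega)$ to upload over the whole band and time $r_i(\omega)$ for everything else. Optimal bandwidth allocation, as in [1, Lemma 4], gives

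$$C(\omega,\mathcal M)=\min_{\phi\ge0,\ \sum_i\phi_i\le1}\ \max_{i\in\mathcal M}\,\bigl(r_i+q_i/\phi_i\bigr).$$

This is additive when all $r_i=0$, and it is always subadditive. Indeed, if $\phi,\phi'$ serve $\mathcal M,\mathcal M'$ in times $C,C'$, then $(C\phi+C'\phi')/(C+C')$ serves their union in time at most $C+C'$. Taking the maximum over several edge servers preserves subadditivity.

We keep cut layers and edge association fixed. We also treat $q_i$ and $r_i$ as functions of the state alone, whereas in [1] the time $r_i$ may depend on scheduling decisions.

### B. Schedules and Staleness

A *schedule* is a random sequence $(\mathcal M_t)$ that is jointly stationary with $(\omega_t)$. An *offline* schedule has no further restriction. A schedule is *online* if $(\omega_u)_{u>t}$ is independent of $(\omega_u,\mathcal M_u)_{u\le t}$ for every $t$. Finite horizons are treated in Corollary 2.

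The staleness $\tau_{i,t}$ is $0$ if $i\in\mathcal M_t$ and $\tau_{i,t-1}+1$ otherwise. The mean latency and mean squared staleness are

$$D=\mathbb E\,C(\omega_0,\mathcal M_0),\qquad S_i=\mathbb E\,\tau_{i,0}^2 .$$

Up to a constant, $\sum_iS_i$ is the time average of the staleness term in [1, Theorem 1]. All rounds have equal weight.

### C. Problem Formulation

Given an offline schedule, we seek an online schedule with

$$D\le K D^{\rm off},\qquad \sum\nolimits_iS_i\le(1+\varepsilon)\sum\nolimits_iS_i^{\rm off}.\tag{1}$$

Let $K_{\rm add}(\varepsilon)$ be the infimum of all $K\ge1$ for which (1) can be met for every additive instance and every offline schedule. Define $K_{\rm sub}(\varepsilon)$ in the same way for subadditive instances. Clearly $K_{\rm add}\le K_{\rm sub}$.

## III. Lower Bounds on the Latency–Staleness Tradeoff

### A. Staleness of a Single Client

For a stationary $\{0,1\}$-valued sequence $X$ of updates, let $S(X)$ be its mean squared staleness. A *gap* of length $g$ between consecutive updates contributes

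$$f(g)=\sum\nolimits_{j=0}^{g-1}j^2=\frac{g^3}{3}-\frac{g^2}{2}+\frac g6 .$$

An extra update that splits the gap into lengths $a$ and $b$ saves

$$f(a+b)-f(a)-f(b)=ab(a+b-1)\le g^3/4.\tag{2}$$

**Lemma 1.** *Let $s(\nu)=(1-\nu)(2-\nu)/\nu^2$ for $0<\nu\le1$.*

*(a) An i.i.d. update sequence of rate $\nu$ has mean squared staleness $s(\nu)$.*

*(b) The function $s$ is decreasing, and $s(\nu)-s(\nu+\delta)\ge\delta/(8\nu^3)$ for $0\le\delta\le\min\{\nu,1-\nu\}$.*

*(c) Every stationary update sequence $X$ of rate $\mu>0$ has $S(X)\ge s(\mu)/6$.*

*Proof:* Part (a) is the second moment of a geometric variable. Part (b) follows from $-s'(x)=(4-3x)/x^3\ge x^{-3}$. For (c), assume $S(X)<\infty$. Given an update at time 0, the next gap $g$ has mean $1/\mu$, and $S(X)=\mu\,\mathbb E[f(g)\mid X_0=1]$. Since $f$ is convex on $[1,\infty)$, this is at least $\mu f(1/\mu)=s(\mu)/6$. ∎

### B. Lower Bounds

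An offline scheduler can pay for an upload in the middle of a long run of bad channels. By (2), its saving is cubic in the length of the run. An online scheduler knows only that the run has already been long, and its expected saving is quadratic in the elapsed time. The following theorem quantifies the difference.

**Theorem 1.** *For every $K\ge1$ there are a one-client instance with i.i.d. latencies in $\{0,1\}$ and an offline schedule with $0<S^{\rm off}<\infty$ such that every online schedule with $D\le KD^{\rm off}$ satisfies*

$$S\ge\bigl(1+4K^2e^{-4K}\bigr)S^{\rm off}.$$

*For $K=1$, an instance of the same kind gives $S>1.19\,S^{\rm off}$.*

*Proof:* See Appendix A. ∎

**Remark 1.** Consider randomized schedules that use only the current state, which are the usual comparators in Lyapunov analysis [5]. Appendix A shows that they need $K\ge\frac1{16}\ln^3(1/\varepsilon)$ in the worst case. A scheduler that matches Theorem 1 must therefore use the history.

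The next example explains why we assume identically distributed states.

**Proposition 1.** *For every $K\ge1$ there are a finite-horizon, one-client instance with independent but non-identical rounds, and an offline schedule, with the following property. Every online schedule with at most $K$ times the offline expected latency has more than $1+\frac1{2K}$ times the offline expected total squared staleness.*

*Proof:* Take rounds $1,\dots,2n+2$ with $\tau_0=0$, and let $\delta=1/(2K)$. Round $n+1$ has latency 1. Round $n+2$ has latency 0 with probability $1-\delta$ and infinite latency otherwise. All other rounds have infinite latency.

The offline schedule uses round $n+2$ if it is free and round $n+1$ otherwise. Its expected latency is $\delta$, and its total squared staleness is $(2+o(1))n^3/3$ as $n\to\infty$.

The online schedule uses round $n+1$ with probability at most $K\delta=1/2$, independently of round $n+2$. With probability at least $\delta/2$ it never updates and incurs $(8+o(1))n^3/3$. Otherwise it incurs at least $(2-o(1))n^3/3$. The ratio is at least $1+3/(4K)-o(1)$. ∎

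## IV. Online Scheduling with Logarithmic Extra Latency

In this section, we split the advantage of an offline schedule into two parts and then design algorithms that recover each part. Both algorithms have an integer parameter $k$, and we set $h=k^{1/7}$. Throughout, $k$ is large and all asymptotic estimates are uniform over instances, offline schedules and clients.

### A. Problem Decomposition

Fix a client and let $X_t$ indicate that the offline schedule selects it. We may assume $S(X)<\infty$. Put

$$\pi(\omega)=\mathbb P(X_0=1\mid\omega_0=\omega),\qquad \mu=\mathbb E X_0>0 .$$

Each algorithm selects the client according to $Y=Z\vee Z'\vee W$, the union of three layers. Layers $Z$ and $Z'$ use independent private coins. In round $t$, each selects the client with a probability $z(\omega_t)\ge\pi(\omega_t)$. Layer $W$ uses the history.

Let $\xi_t$ consist of $\omega_t$ and the coins of the first layer in round $t$. The $\xi_t$ are i.i.d., and all private coins are independent of $(\omega,X)$. The sequence $Z$ is i.i.d. with rate $\nu=\mathbb Ez\ge\mu$. If $\nu=1$ then $S(Y)=0$, so assume $\nu<1$.

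Define the gains $A_1=s(\nu)-S(Z\vee Z')$ and $A_2=s(\nu)-S(Z\vee W)$. The sequence $Z\vee Z'$ is i.i.d. with rate $\nu+\mathbb E[z(1-z)]$, and extra updates never increase staleness. Lemma 1 therefore gives

$$S(Y)\le s(\nu)-\max\{A_1,A_2\},\qquad A_1\ge\frac{\mathbb E[z(1-z)]}{8\nu^3}.\tag{3}$$

Let $a_t$ and $b_t$ be the distances from $t$ to the nearest updates of $Z$ strictly before and after $t$. Put $g_t=a_t+b_t$, which is independent of $\xi_t$. In each gap of $Z$, *mark* the first two rounds with $X_t=1$ and $Z_t=0$, or all such rounds if there are fewer. For a parameter $\ell\ge h$, let $U_t$ indicate that round $t$ is marked and $h<\nu g_t\le\ell$.

**Lemma 2.** *The offline schedule satisfies*

$$s(\nu)-G_1-G_2\le\bigl(1+\mathcal O(\ell^3e^{-\ell})\bigr)S(X),\tag{4}$$

*where*

$$G_1=\tfrac14\mathbb E\bigl[X_0(1-Z_0)\,g_0^3\,\mathbf 1\{\nu g_0\le h\}\bigr],\qquad G_2=\frac{\ell}{4\nu}\mathbb E[U_0g_0^2].$$

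*Proof:* Since $S(X)\ge S(X\vee Z)$, it suffices to bound the saving from adding $X$ to $Z$. In a gap of length $g$, one added update saves at most $g^3/4$ by (2). Two or more save at most $f(g)\le 2\cdot g^3/4$. We may thus charge $g^3/4$ to each mark. By stationarity, the saving per round is at most $G_1$ from gaps with $\nu g\le h$, and at most $G_2$ from gaps with $h<\nu g\le\ell$.

Gaps of length $g$ start at rate $\nu^2(1-\nu)^{g-1}$. The remaining gaps therefore save at most

$$\sum_{g>\ell/\nu}\nu^2(1-\nu)^{g-1}g^3\le\frac{1-\nu}{\nu^2}\sum_{g>\ell/\nu}\nu(\nu g)^3e^{-\nu(g-2)}=\mathcal O(\ell^3e^{-\ell})\,s(\nu).$$

Finally, $s(\nu)\le s(\mu)\le6S(X)$ by Lemma 1. ∎

The second layer will recover $G_1$. To recover $G_2$, the third layer selects the client when $Z$ has been silent for a long time. We single out some of its selections as *triggers*. The triggers within a round are ordered, and each has an integer value $v$. Put $m=\lceil\sqrt h/\nu\rceil\le2\sqrt h/\nu$.

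**Lemma 3.** *Let $h>64$. Suppose the triggers are produced by a stationary rule from $(\xi_u)_{u\le t}$ and private coins, are bounded in value and in number per round, and satisfy the following conditions.*

*(i) A trigger of value $v$ in round $t$ has $v\ge h/(4\nu)$, and $Z_{t-j}=0$ for $0\le j<v$.*

*(ii) Given the history up to and including a trigger in round $t$, the expected number of later triggers in rounds $t,\dots,t+m-1$ is at most $\gamma$.*

*If $V$ is the sum of $v^2$ over the triggers in round 0, then*

$$A_2\ge\Bigl(1-\frac{64}h\Bigr)\Bigl(1-e^{-\sqrt h}-2\sqrt h\,\gamma\Bigr)\frac{\mathbb EV}{\nu}.$$

*Proof:* Consider the triggers $e$ in rounds $-m+1,\dots,0$. Let $N_e$ count the later triggers in this window. Let $L_e$ indicate that $Z$ has no update after the round of $e$, up to round 0.

If the last trigger has $L_e=1$, then the staleness in round 0 is at least $v_e$ under $Z$ and less than $m$ under $Z\vee W$. Since $m^2\le64v_e^2/h$,

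$$\tau_0(Z)^2-\tau_0(Z\vee W)^2\ge\Bigl(1-\frac{64}h\Bigr)\sum_ev_e^2L_e\mathbf 1\{N_e=0\}\ge\Bigl(1-\frac{64}h\Bigr)\sum_ev_e^2(L_e-N_e).$$

Given the history up to a trigger in round $-j$, the mean of $L_e$ is $(1-\nu)^j$ and the mean of $N_e$ is at most $\gamma$. By stationarity, the last sum has expectation at least

$$\Bigl(\frac{1-(1-\nu)^m}{\nu}-m\gamma\Bigr)\mathbb EV .$$

The claim follows from $\sqrt h\le m\nu\le2\sqrt h$. ∎

### B. Scheduling for Additive Latency

With additive latency, the clients can be handled separately. Fix $\eta\in(0,\frac12]$ and set

$$\ell=4(1-\eta)^4k,\qquad v(g)=\lceil(1-\eta)g\rceil,\qquad \pi_g(\xi)=\mathbb P(U_0=1,\ g_0=g\mid\xi_0=\xi).$$

These quantities are computed in advance from the law of the offline schedule. If the offline schedule uses a state inside gaps of length $g$, Algorithm 1 uses that state $k$ times as often, after a silence of almost $g$ rounds.

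---
**Algorithm 1** Age-Targeted Scheduling (one client, round $t$)

1. Draw $Z_t$ and $Z_t'$ independently, each with success probability $z(\omega_t)=\min\{1,\sqrt k\,\pi(\omega_t)\}$.
2. Issue at most one trigger. For each integer $g\in(h/\nu,\ell/\nu]$, issue a trigger of type $g$ and value $v(g)$ with probability
$$\rho_{t,g}=\frac{k\,\pi_g(\xi_t)}{(1-\nu)^{v(g)-1}}\ \mathbf 1\{Z_{t-j}=0\text{ for }0<j<v(g)\}.$$
3. Select the client if $Z_t=1$, $Z'_t=1$, or a trigger was issued.
---

**Theorem 2.** *For every $\zeta>0$ there is $K_0(\zeta)$ such that the following holds for all $K\ge K_0(\zeta)$. For every additive instance with i.i.d. states and every offline schedule, Algorithm 1 with suitable $k$ and $\eta$ is well defined and satisfies*

$$D\le KD^{\rm off},\qquad S_i\le\bigl(1+e^{-(4-\zeta)K}\bigr)S_i^{\rm off}\quad\text{for all }i\in\mathcal I .$$

*Proof:* See Appendix B. ∎

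### C. Scheduling for Subadditive Latency

When clients share a round, serving them separately can cost far more than the offline schedule. Algorithm 2 therefore combines only whole sets that the offline schedule itself would choose. To *draw from* a partly specified trace $(\omega'_j)_{j\in\mathbb Z}$, fill its unspecified positions with fresh i.i.d. states. Then sample the offline schedule conditionally on the completed trace, and return its set at position 0. Every draw uses new randomness.

---
**Algorithm 2** Mirror Sampling (round $t$)

1. *Layers 1 and 2:* for each layer, make $k$ draws from the trace with $\omega'_0=\omega_t$.
2. *Forward draws:* make $k$ draws from the trace with $\omega'_{-2j}=\omega_{t-j}$ for all $j\ge0$.
3. *Mirror draws:* make $k$ draws from the trace with $\omega'_{2j}=\omega_{t-j}$ for all $j\ge0$.
4. Select the union of the $4k$ returned sets.
---

The saving in (2) is symmetric in $a$ and $b$. Forward draws recover offline updates that follow a long silence. Mirror draws recover those that precede one, because a long silence in their simulated future is a long silence in the real past. The fresh states at odd positions keep the useful draws from clustering in time.

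**Theorem 3.** *There are absolute constants $c>0$ and $K_0$ such that the following holds for all $K\ge K_0$. For every subadditive instance with i.i.d. states and every offline schedule, Algorithm 2 with $k=\lfloor K/4\rfloor$ satisfies*

$$D\le KD^{\rm off},\qquad S_i\le\bigl(1+e^{-cK}\bigr)S_i^{\rm off}\quad\text{for all }i\in\mathcal I .$$

*Proof:* See Appendix C. ∎

### D. The Optimal Tradeoff

Theorems 1–3 together solve the problem of Section II-C.

**Corollary 1.** *For i.i.d. states, as $\varepsilon\to0$,*

$$K_{\rm add}(\varepsilon)=\Bigl(\frac14+o(1)\Bigr)\ln\frac1\varepsilon,\qquad K_{\rm sub}(\varepsilon)=\Theta\Bigl(\log\frac1\varepsilon\Bigr).$$

*No finite factor suffices for $\varepsilon=0$.*

The upper bounds extend to a finite horizon if one round of full participation is added to the budget.

**Corollary 2.** *Take an instance and a factor $K$ covered by Theorem 2 or 3, and let $1+\varepsilon$ be the staleness factor in that theorem. Suppose $\bar C=\mathbb E\,C(\omega_0,\mathcal I)<\infty$. Consider any offline schedule for rounds $1,\dots,T$, with zero initial staleness and expected total latency at most $T_{\max}$. Then some online schedule has expected total latency at most $K(T_{\max}+\bar C)$ and*

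$$\mathbb E\sum\nolimits_{t=1}^T\tau_{i,t}^2\le(1+\varepsilon)\,\mathbb E\sum\nolimits_{t=1}^T(\tau^{\rm off}_{i,t})^2\quad\text{for all }i\in\mathcal I.$$

*Proof:* Tile $\mathbb Z$ by blocks of length $T$ with a uniformly random offset. Run the offline schedule in each block, but select all clients in its last round. This schedule is stationary, its mean latency is at most $(T_{\max}+\bar C)/T$, and no client's mean squared staleness has increased. Apply the theorem, and run the resulting online schedule with a simulated history before round 1. Starting from zero staleness can only lower each $\tau_{i,t}$. ∎

**Remark 2.** In Corollary 2, each draw of Algorithm 2 is one call to the offline scheduler on $T$ states. That scheduler need not be optimal, so the reduction also applies to an efficient offline heuristic. The thresholds $K_0$ in our proofs are very large and have not been optimized. The lower bounds are worst-case, and a particular fading law may need less extra latency.

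## V. Conclusion

We have determined the extra latency needed to approach the offline mean squared staleness when states are exogenous and i.i.d. with a known law. The factor is $(\frac14+o(1))\ln(1/\varepsilon)$ for additive latency and $\Theta(\log(1/\varepsilon))$ for subadditive latency. The leading constant in the subadditive case remains open. So do extensions to time-weighted staleness, decision-dependent computation times and adaptive cut layers.

## Appendix

### A. Proof of Theorem 1

Fix $\ell>0$, let $n$ be a large integer, and put $\nu=\ell/n$. Each round has latency 0 with probability $\nu$ and latency 1 otherwise. The offline schedule uses every free round. It also splits every gap of length $g\ge n$ between free rounds into lengths $\lfloor g/2\rfloor$ and $\lceil g/2\rceil$. By (2),

$$D^{\rm off}=\nu(1-\nu)^{n-1},\qquad S^{\rm off}=s(\nu)-\sum_{g\ge n}\nu^2(1-\nu)^{g-1}\Bigl\lfloor\frac g2\Bigr\rfloor\Bigl\lceil\frac g2\Bigr\rceil(g-1).$$

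As $n\to\infty$, we have $D^{\rm off}/\nu\to e^{-\ell}$ and

$$\nu^2S^{\rm off}\to2-\frac14\int_\ell^\infty x^3e^{-x}dx=2-\frac{e^{-\ell}}4\bigl(\ell^3+3\ell^2+6\ell+6\bigr).\tag{5}$$

Now take an online schedule with $D\le KD^{\rm off}$. We may assume that it uses every free round. Let $x_j=\mathbb P(\tau_0=j)$. The budget gives $x_0\le\nu+KD^{\rm off}$. The next state is independent of the current staleness, so $x_{j+1}\le(1-\nu)x_j$. Hence

$$S\ge n^2-\sum_{j<n}(n^2-j^2)x_j\ge n^2-(\nu+KD^{\rm off})\sum_{j<n}(n^2-j^2)(1-\nu)^j .$$

The right side does not depend on the online schedule. After multiplication by $\nu^2$ it converges to

$$\ell^2-(1+Ke^{-\ell})\bigl(\ell^2-2+2(\ell+1)e^{-\ell}\bigr).\tag{6}$$

Since $(\ell+1)e^{-\ell}\le1$, this is at least $2-e^{-\ell}(K\ell^2+2\ell+2)$.

For $\ell=4K$, expression (6) exceeds (5) by at least

$$e^{-4K}\bigl(12K^2-2K-\tfrac12\bigr)>9K^2e^{-4K}.$$

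The limit in (5) is less than 2, which proves the first claim for large $n$. For $K=1$ and $\ell=3$, expression (6) exceeds $1.233$ and (5) is below $1.030$. Their ratio exceeds $1.19$.

For Remark 1, a schedule that uses only the current state is i.i.d. with rate at most $\nu+KD^{\rm off}$. By Lemma 1, its value of $\nu^2S$ is asymptotically at least

$$\frac{2}{(1+Ke^{-\ell})^2}\ge2-4Ke^{-\ell}.$$

For $\ell=(16K)^{1/3}$, this exceeds (5) by more than $2e^{-\ell}$. The relative gap thus exceeds $\exp(-(16K)^{1/3})$ for large $n$. ∎

### B. Proof of Theorem 2

Implied constants in this proof may depend on $\eta$.

*1) The algorithm is well defined.* Since $g_0$ is independent of $\xi_0$,

$$\pi_g\le\mathbb P(g_0=g)=(g-1)\nu^2(1-\nu)^{g-2}.$$

Also $g-v(g)-1\ge\eta g-2\ge0$ for $g>h/\nu$ and large $k$. Therefore

$$\sum_g\rho_{t,g}\le k\sum_{g>h/\nu}g\nu^2e^{-\nu(\eta g-2)}=\mathcal O(ke^{-\eta h/2}),$$

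which is less than 1 for large $k$.

*2) Latency.* The indicator in $\rho_{t,g}$ is independent of $\xi_t$ and has mean $(1-\nu)^{v(g)-1}$. Thus

$$\mathbb P(\text{trigger of type }g\text{ in round }t\mid\xi_t)=k\,\pi_g(\xi_t).\tag{7}$$

The third layer costs $k\,\mathbb E[q_i(\omega_0)U_0]\le k\,\mathbb E[q_i(\omega_0)X_0]$. Each other layer costs at most $\sqrt k\,\mathbb E[q_i(\omega_0)X_0]$. Summing over clients gives $D\le(k+2\sqrt k)D^{\rm off}$.

*3) Short gaps.* Wherever $z<1$, we have $\pi=z/\sqrt k$. By (3),

$$G_1\le\frac{h^3}{4\nu^3}\mathbb E[\pi(1-z)]=\frac{h^3}{4\sqrt k\,\nu^3}\mathbb E[z(1-z)]\le2k^{-1/14}A_1\le\eta A_1 .$$

*4) Long gaps.* Condition (i) of Lemma 3 holds because $v(g)\ge g/2$ and $\pi_g(\xi_t)=0$ whenever $Z_t=1$.

Each gap has at most two marks, so $\mathbb E\pi_g\le2\nu^2(1-\nu)^{g-1}$. Bound the indicator in $\rho_{t,g}$ by 1. Given all earlier rounds, the probability of a trigger in a new round is then at most

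$$2k\sum_{g>h/\nu}\nu^2(1-\nu)^{g-v(g)}=\mathcal O(k\nu e^{-\eta h}).$$

Hence condition (ii) holds with $\gamma=\mathcal O(k\sqrt h\,e^{-\eta h})$, and $\sqrt h\,\gamma\to0$.

By (7), $\mathbb EV\ge(1-\eta)^2k\,\mathbb E[U_0g_0^2]$. For large $k$, Lemma 3 gives

$$A_2\ge(1-\eta)^3\frac k\nu\,\mathbb E[U_0g_0^2]=\frac{G_2}{1-\eta}.$$

*5) Combining the bounds.* We have $G_1+G_2\le\eta A_1+(1-\eta)A_2\le\max\{A_1,A_2\}$. By (3) and (4),

$$S(Y)\le\bigl(1+\mathcal O(\ell^3e^{-\ell})\bigr)S(X).$$

Choose $\eta$ with $4(1-\eta)^4>4-\zeta$, and let $k$ be the largest integer with $k+2\sqrt k\le K$. Then $\ell/K\to4(1-\eta)^4$, and the theorem follows. ∎

### C. Proof of Theorem 3

*1) Latency.* Every completed trace is an i.i.d. sequence with $\omega_t$ at position 0. Hence $\omega_t$ and the returned set have the same joint law as $(\omega_0,\mathcal M_0^{\rm off})$. Subadditivity gives $D\le4kD^{\rm off}$.

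Now fix a client and set $\ell=k/10$. The first two layers have $z=1-(1-\pi)^k\ge\frac12\min\{1,k\pi\}$. The forward and mirror draws form layer $W$.

*2) Short gaps.* The variable $g_0$ is a sum of two geometric variables of mean $1/\nu$. Thus $\mathbb E(\nu g_0)^6\le c_0^2$ for an absolute constant $c_0\ge1$. Since $g_0$ is independent of $\omega_0$, the Cauchy–Schwarz inequality gives

$$\mathbb E\bigl[X_0(\nu g_0)^3\mathbf 1\{\nu g_0\le h\}\mid\omega_0\bigr]\le\min\{h^3\pi,\ c_0\sqrt\pi\}.$$

Given $\omega_0$, the variable $Z_0$ is independent of $(X_0,g_0)$. Therefore

$$G_1\le\frac1{4\nu^3}\mathbb E\bigl[(1-z)\min\{h^3\pi,\ c_0\sqrt\pi\}\bigr].$$

Let $p_0=(8c_0)^{-2}$ and take $k$ large enough that $h^3\le k/8$. Where $\pi\le p_0$, the minimum is at most $\frac18\min\{k\pi,1\}\le z/4$. By (3), these states contribute at most $A_1/2$.

The other states contribute at most

$$\frac{h^3(1-p_0)^{k-1}}{4\nu^3}\,\mathbb E[\pi(1-\pi)]\le\frac{h^3(1-p_0)^{k-1}}{4}\cdot\frac{1-\mu}{\mu^2},$$

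by Jensen's inequality and $\nu\ge\mu$. Lemma 1(c) now yields

$$G_1\le\tfrac12A_1+2h^3(1-p_0)^{k-1}S(X).\tag{8}$$

*3) Triggers.* For the analysis, attach first-layer coins to each simulated trace. A position copied from a real round carries that round's coins, and every other position carries fresh coins. The simulated trace and schedule then have the law of $(\xi,X)$, so they define their own $U_0$, $a_0$ and $b_0$.

Call a forward draw a trigger if $U_0=1$ and $a_0\ge b_0$, and give it value $\lceil a_0/2\rceil$. Call a mirror draw a trigger if $U_0=1$ and $b_0>a_0$, and give it value $\lceil b_0/2\rceil$. In both cases the returned set contains the client, and $v\ge g_0/4>h/(4\nu)$.

For $0\le j<v$, the position holding $\xi_{t-j}$ lies strictly inside the simulated gap, so $Z_{t-j}=0$. Thus condition (i) of Lemma 3 holds. The two cases partition the event $U_0=1$, so

$$\mathbb EV\ge\frac k{16}\,\mathbb E[U_0g_0^2].\tag{9}$$

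*4) Triggers rarely cluster.* Let $p_t$ be the probability that a forward draw in round $t$ is a trigger, given $\xi_{\le t}=(\xi_u)_{u\le t}$. Build one auxiliary trace $\Xi$, with $\Xi_{2t}=\xi_t$ for all $t\in\mathbb Z$ and fresh entries at odd positions. Sample the offline schedule on it. Let $U_j^+$ indicate that position $j$ of this trace has $U_j=1$ and $a_j\ge b_j$.

Given $\xi_{\le t}$, this trace and schedule, shifted by $2t$, have the law of a forward draw in round $t$. This uses the stationarity of the offline schedule. Hence

$$p_t=\mathbb E[U^+_{2t}\mid\xi_{\le t}].$$

The history up to a trigger in round $u$ consists of $\xi_{\le u}$ and private randomness independent of $\xi$. By the tower property, the conditional expected number of later forward triggers in rounds $u,\dots,u+m-1$ is at most

$$k\,\mathbb E\Bigl[\sum\nolimits_{t=u}^{u+m-1}U_{2t}^+\Bigm|\xi_{\le u}\Bigr].\tag{10}$$

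Every mark counted in (10) has $a_j>h/(2\nu)>2m$, while the positions differ by less than $2m$. All these marks therefore lie in one gap, and the sum is at most 2.

If the sum is nonzero, the first layer of $\Xi$ has no update in the fixed interval $[2u+2m-h/(2\nu),\,2u]$. For large $k$, this interval contains at least $h/(4\nu)-m-1\ge h/(5\nu)$ odd positions. Those positions are independent of $\xi$, so the event has conditional probability at most $e^{-h/5}$. Thus (10) is at most $2ke^{-h/5}$.

For mirror draws, use $\Xi_{-2t}=\xi_t$ and the marks with $b_j>a_j$. The same argument applies with the interval on the right of the window. Condition (ii) therefore holds with $\gamma=4ke^{-h/5}$.

*5) Combining the bounds.* Since $\sqrt h\,\gamma\to0$, Lemma 3 and (9) give, for large $k$,

$$A_2\ge\frac{k}{20\nu}\,\mathbb E[U_0g_0^2]=2G_2 .$$

Combining this with (3), (4) and (8), we obtain

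$$S(Y)\le s(\nu)-\tfrac12(A_1+A_2)\le\Bigl(1+\mathcal O(k^3e^{-k/10})+2h^3(1-p_0)^{k-1}\Bigr)S(X).$$

The constant $p_0$ is absolute and $k=\lfloor K/4\rfloor$, which proves the theorem. ∎
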